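# Learning and Risk Aversion: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oyarzun and Sarin (2013) show that slow versions of a learning process converge, with high probability, to the actions that second order stochastically dominate all others. They assume that these actions are initially chosen with positive probability, and that the learning rule is globally monotonically risk averse and satisfies a non-shrinking condition. I give an elementary proof under the same hypotheses. It rests on one estimate: the expected total distance travelled by the probability of choosing a safest action has a bound that does not depend on the speed of learning. Neither the martingale convergence theorem nor an exponential transformation is needed. I also shorten the proof of their characterization of monotonically risk averse rules.

## 1 Introduction

An agent can come to avoid risk without holding any beliefs about it. Oyarzun and Sarin (2013), henceforth OS, study an agent who chooses repeatedly among finitely many actions with fixed, bounded and unknown payoff distributions. She revises her choice probabilities after seeing each payoff. Her learning rule is *monotonically risk averse* if, whatever the distributions, the revision does not lower the expected probability of choosing a safest action.

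The main theorem of OS (their Proposition 3) concerns rules that have this property at every state and whose response to risk does not fade away. If the safest actions start with positive probability and learning is slow enough, then, with high probability, the probability of choosing them converges to one. This paper gives a short and self-contained proof of that theorem.

The first part of the analysis deals with a single period. One lemma, on ties among safest actions, supplies all that the main theorem needs from the short run. It also gives a quick proof of the characterization of monotonically risk averse rules (Proposition 1, here and in OS).

The second part deals with the long run. Under the hypotheses above, the expected *size* of each change in the probability of choosing a safest action is at most a constant times the expected change itself. Expected changes add up to at most one. The path therefore has bounded expected length, however slow learning is, and so it converges. When the steps are small, the sum of their squares is then small too, and a process with non-negative drift is unlikely to lose much ground (Proposition 2).

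The proof in OS follows a method of Norman (1968) and Lakshmivarahan and Thathachar (1976). It obtains a limit from the martingale convergence theorem, finds an exponential function that preserves the submartingale property, and rescales that function as learning slows down. The closest later work is Oyarzun and Ruf (2014). Their Theorem 2.1 allows time-varying drift bounds and, given inequality (2) below, covers the result of OS. Its proof also combines martingale convergence with a nonlinear transformation matched to the step size. Here Lemma 3 and the expansion of a square take the place of both.

Several ingredients are borrowed. Perturbing the environment to break ties, identity (1) and inequality (2) all come from OS, although I reach (2) more directly. Summing the drift to show that the limit is zero or one is standard (see Oyarzun and Ruf, 2014, Lemma 2.1). Oyarzun and Ruf (2014, footnote 8) explain informally that small steps reduce noise relative to drift. For the two-armed bandit algorithm, Lamberton, Pagès and Tarrès (2004, Theorem 2) obtain a failure probability of the order of the step size by an analytic argument, and Tarrès and Vandekerkhove (2012) use second moment estimates with decreasing steps. The recursion for a squared distance is familiar from Blackwell (1956). What this paper adds is the uniform bound on the length of the path and the proof built on it.

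## 2 Framework

The model is that of OS. There is a finite set $A$ of actions, and payoffs lie in $X=[x_{\min},x_{\max}]$, with $x_{\min}<x_{\max}$. An *environment* $F=(F_a)_{a\in A}$ assigns a payoff distribution to each action and stays fixed over time. At a state $s\in S$, the agent chooses action $a$ with probability $\alpha_a(s)$. If she chooses $b$ and receives $x$, drawn from $F_b$, her next state is $\pi(s,b,x)$. Both $\alpha$ and $\pi$ are measurable. The pair $(\alpha,\pi)$ is a *learning process*, and its *learning rule* is given by $L_a(s,b,x):=\alpha_a(\pi(s,b,x))$.

The expected change in the probability of choosing $a$ is

$$f_a(s;F):=\sum_{b\in A}\alpha_b(s)\int L_a(s,b,x)\,dF_b(x)-\alpha_a(s).$$

This expression is affine in $F$. For $B\subset A$, let $f_B:=\sum_{a\in B}f_a$, and note that $f_A=0$.

A distribution $G$ *second order stochastically dominates* (SOSDs) $H$ if $\int u\,dG\ge\int u\,dH$ for every concave $u:X\to\mathbb R$. It does so *strictly* if, in addition, $G\ne H$. The set of *safest* actions is

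$$A^*:=\{a\in A: F_a\text{ SOSDs }F_b\text{ for all }b\in A\}.$$

All safest actions have the same distribution, because $\int\min\{x,y\}\,dG(x)$ has right derivative $1-G(y)$ in $y$ and so determines $G$. This distribution strictly SOSDs that of every action outside $A^*$. Let $\alpha^*(s):=\sum_{a\in A^*}\alpha_a(s)$.

**Definition 1** *A learning rule $L$ is*

- monotonically risk averse at $s$ *if $f_{A^*}(s;F)\ge0$ for every environment $F$;*
- impartial at $s$ *if $f_a(s;F)=0$ for all $a$ whenever all actions have the same distribution;*
- cross-convex at $s$ *if $L_a(s,b,\cdot)$ is convex whenever $a\ne b$ and $\alpha_b(s)>0$.*

*A property holds* globally *if it holds at every state.*

## 3 The Short Run

Let $\bar F^a$ be the environment in which every action has distribution $F_a$. Subtracting $f_a(s;\bar F^a)$ from $f_a(s;F)$ shows that

$$f_a(s;F)=f_a(s;\bar F^a)+\sum_{b\ne a}\alpha_b(s)\left[\int L_a(s,b,x)\,dF_b(x)-\int L_a(s,b,x)\,dF_a(x)\right].\tag{1}$$

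**Proposition 1** *A learning rule is monotonically risk averse at $s$ if and only if it is impartial and cross-convex at $s$.*

The proof uses the following lemma, which passes from the set of safest actions to each of its members. Only the lemma and (1) are needed for the long run.

**Lemma 1** *If $L$ is monotonically risk averse at $s$, then $f_a(s;F)\ge0$ for every environment $F$ and every action $a$ that is safest in $F$.*

**Proof.** Let $H$ be the environment in which $a$ pays the midpoint of $X$ for sure, while every other action pays the two endpoints with equal probability. For $\eta\in(0,1)$, action $a$ is safest in $(1-\eta)F+\eta H$. It is the only safest action there, since its payoff has a strictly smaller second moment than any other. Hence $(1-\eta)f_a(s;F)+\eta f_a(s;H)\ge0$. Let $\eta\to0$. ■

**Proof of Proposition 1.** *Sufficiency.* For $a\in A^*$, the first term in (1) is zero by impartiality, and the other terms are non-negative by cross-convexity. Sum over $a\in A^*$.

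*Necessity.* When all actions have the same distribution, all are safest. The numbers $f_a(s;F)$ are then non-negative by Lemma 1 and add up to zero, so $L$ is impartial at $s$.

Next, take $a\ne b$ with $\alpha_b(s)>0$, payoffs $x',x''\in X$ and $\lambda\in(0,1)$. Let $b$ pay $x'$ with probability $\lambda$ and $x''$ otherwise. Let every other action pay $x:=\lambda x'+(1-\lambda)x''$ for sure. Action $a$ is safest, so Lemma 1, impartiality and (1) give

$$0\le\alpha_b(s)\left[\lambda L_a(s,b,x')+(1-\lambda)L_a(s,b,x'')-L_a(s,b,x)\right].$$

Thus $L_a(s,b,\cdot)$ is convex. ■

## 4 The Long Run

Subsection 4.1 bounds the drift toward the safest actions from below. Subsection 4.2 deduces the main theorem from that bound.

### 4.1 Preliminaries

For actions $a\ne b$ and distributions $G$ and $H$, let

$$n_{ba}(G,H):=\inf_{\{s:\ \alpha_a(s),\,\alpha_b(s)>0\}}\frac{\int L_a(s,b,x)\,dH(x)-\int L_a(s,b,x)\,dG(x)}{\alpha_a(s)},$$

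with $\inf\emptyset=\infty$.

**Definition 2** *A learning rule satisfies the* non-shrinking condition (NSC) *if $n_{ba}(G,H)>0$ whenever $a\ne b$ and $G$ strictly SOSDs $H$.*

Fix an environment $F$. Let $\delta$ be the minimum of $1$ and the finitely many numbers $n_{ba}(F_a,F_b)$ with $a\in A^*$ and $b\notin A^*$. Under the NSC, $0<\delta\le1$.

**Lemma 2** *If $L$ is globally monotonically risk averse and satisfies the NSC, then, for all $s\in S$,*

$$f_{A^*}(s;F)\ge\delta\,\alpha^*(s)\bigl(1-\alpha^*(s)\bigr).\tag{2}$$

**Proof.** It suffices to show that $f_a(s;F)\ge\delta\alpha_a(s)(1-\alpha^*(s))$ for each $a\in A^*$. If $\alpha_a(s)=0$, this is Lemma 1. Otherwise, use (1). Its first term is non-negative by Lemma 1. The terms with $b\in A^*$ vanish, since $F_b=F_a$. Each term with $b\notin A^*$ is at least $\delta\alpha_a(s)\alpha_b(s)$, by the definition of $\delta$. ■

**Definition 3** *For $\theta\in(0,1]$, a* slow version *of $(\alpha,\pi)$ is a learning process $(\alpha,\pi^\theta)$ on the same state space whose learning rule is*

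$$L^\theta_a(s,b,x)=(1-\theta)\alpha_a(s)+\theta L_a(s,b,x).$$

The original process is a slow version of itself, with $\theta=1$.

### 4.2 Convergence to the safest actions

Run a slow version from an initial state $s_0$. Let $s_t$, $a_t$ and $x_t$ be the state, action and payoff in period $t$. Write $E_t$ for the expectation given the history just before $a_t$ is chosen. Define

$$p_t:=\alpha^*(s_t),\qquad q_t:=\sum_{a\in A^*}L_a(s_t,a_t,x_t),\qquad d_t:=p_{t+1}-p_t.$$

Both $p_t$ and $q_t$ lie in $[0,1]$. Under the hypotheses of Lemma 2,

$$d_t=\theta(q_t-p_t)\qquad\text{and}\qquad E_t[d_t]=\theta f_{A^*}(s_t;F)\ge\theta\delta\,p_t(1-p_t).\tag{3}$$

In particular, $|d_t|\le\theta$ and $E_t[q_t]\ge p_t$.

The next lemma contains the main idea. Its second bound does not depend on $\theta$.

**Lemma 3** *If $L$ is globally monotonically risk averse and satisfies the NSC, then*

$$\sum_{t=0}^\infty E[p_t(1-p_t)]\le\frac1{\theta\delta}\qquad\text{and}\qquad\sum_{t=0}^\infty E|d_t|\le\frac3\delta.$$

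**Proof.** For every $T$, we have $\sum_{t<T}E[d_t]=E[p_T]-p_0\le1$. With (3), this gives the first bound.

For $p,q\in[0,1]$, the identity $q-p=q(1-p)-p(1-q)$ implies

$$|q-p|\le q(1-p)+p(1-q)=(q-p)+2p(1-q).$$

Using $E_t[q_t]\ge p_t$, and then (3) and $\delta\le1$, we obtain

$$E_t|d_t|\le E_t[d_t]+2\theta p_t(1-p_t)\le\frac3\delta\,E_t[d_t].$$

Taking expectations and summing gives the second bound. ■

We can now prove the main theorem. Part (i) below contains Lemma 3 of OS, and part (ii) is their Proposition 3 with an explicit threshold.

**Proposition 2** *Suppose that the learning rule of $(\alpha,\pi)$ is globally monotonically risk averse and satisfies the NSC. Consider any environment, any initial state and any slow version with parameter $\theta\in(0,1]$.*

*(i) The probability $p_t$ of choosing a safest action converges almost surely to a limit $p_\infty\in\{0,1\}$.*

*(ii) If $p_0>0$, then*

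$$\Pr\{p_\infty=1\}\ge1-\frac{3\theta}{\delta p_0^2}.$$

*Hence, for every $\varepsilon>0$, $\Pr\{p_\infty=1\}>1-\varepsilon$ whenever $\theta<\theta_\varepsilon:=\min\{1,\varepsilon\delta p_0^2/3\}$.*

**Proof.** (i) By Lemma 3, the series $\sum_t|d_t|$ and $\sum_tp_t(1-p_t)$ are almost surely finite. The first makes $p_t$ converge, and the second forces the limit to be $0$ or $1$.

(ii) Let $y_t:=\max\{p_0-p_t,0\}$ be the ground lost by period $t$. Then $y_0=0$ and $y_{t+1}\le|y_t-d_t|$. Since $|d_t|\le\theta$,

$$y_{t+1}^2\le y_t^2-2y_td_t+\theta|d_t|.$$

Moreover, $E[y_td_t]=E\bigl[y_tE_t[d_t]\bigr]\ge0$. Taking expectations and summing, Lemma 3 gives $E[y_t^2]\le3\theta/\delta$ for all $t$. On the event $\{p_\infty=0\}$ we have $y_t\to p_0$. By bounded convergence,

$$p_0^2\Pr\{p_\infty=0\}\le3\theta/\delta.$$

Together with (i), this proves (ii). ■

## 5 Discussion

The proof separates the roles of the NSC and of slow learning. The NSC limits how far $p_t$ can travel in total, at any speed. Slow learning then cuts this distance into small pieces, so that the sum of their squares is small.

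Subsection 4.2 uses nothing about risk beyond (2). Suppose, for instance, that first order stochastic dominance replaces second order dominance in the definitions of $A^*$, monotone risk aversion and the NSC. In the proof of Lemma 1, take $H$ to give $x_{\max}$ to $a$ and $x_{\min}$ to every other action, and compare means instead of second moments. Lemmas 2 and 3 and Proposition 2 then hold with the same proofs. This is Proposition 4 of OS.

The bound in Proposition 2 is linear in $\theta$, which is all that the theorem requires. The intermediate Lemmas 4 and 5 of OS give a failure probability that is exponentially small in $1/\theta$. The Appendix, which is not used above, shows that this rate also follows from (3) in a few lines, with an explicit exponent.

## 6 Appendix

The exponential function below is the classical one of Norman (1968), also used by OS. Only the verification differs.

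**Claim 1** *Under the hypotheses of Proposition 2, with $r:=1+\delta$,*

$$\Pr\{p_\infty=1\}\ge\frac{1-r^{-p_0/\theta}}{1-r^{-1/\theta}}\ge1-r^{-p_0/\theta}.$$

**Proof.** By convexity, $r^z\le1+\delta z$ for $z\in[0,1]$. Apply this to $z=p_t$ and to $z=1-q_t$, and multiply:

$$r^{1+p_t-q_t}\le r-\delta\bigl[(q_t-p_t)-\delta p_t(1-q_t)\bigr].$$

By (3) and $E_t[q_t]\ge p_t$, the bracket has non-negative conditional expectation. Hence $E_t[r^{-d_t/\theta}]\le1$, and so $E[r^{-p_t/\theta}]\le r^{-p_0/\theta}$ for all $t$. Let $\Gamma:=\Pr\{p_\infty=1\}$. Proposition 2(i) and bounded convergence give $1-\Gamma+\Gamma r^{-1/\theta}\le r^{-p_0/\theta}$, which rearranges to the claim. ■
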